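# NP-Completeness of Resource Allocation in Loosely-Coupled Markov Decision Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dolgov and Durfee showed that it is NP-complete to decide whether a team of agents, whose actions require limited resources, can achieve a given expected reward. Their proof encodes KNAPSACK as a chain of decisions, and it assumes that deterministic policies are optimal. We give a proof that needs neither the chain nor the assumption. The problem is NP-hard because SET COVER is a special case of it, with one agent and no transitions. It is in NP because the positive probabilities in an optimal policy can be made uniform without loss. The same proof gives NP-completeness in the strong sense.

## Introduction

We consider the complexity of dividing equipment among agents who then use it to act in independent Markov decision processes (MDPs). Dolgov and Durfee (2004, Theorem 1) called the corresponding decision problem M-OPER-CMDP and showed that it is NP-complete.

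The existing approach to hardness simulates KNAPSACK over time. An agent walks along a chain with one state per item, and in each state it chooses between a costly action and a null action. Membership in NP is shown by guessing a pure (stationary deterministic) policy. This requires the separate fact that pure policies are optimal, whose proof is omitted in the 2004 paper. The later journal article proves that fact for discounted MDPs and again reduces from KNAPSACK (Dolgov & Durfee 2006, Theorems 2 and 3). Subsequent work on mission phasing inherits this reduction (Wu & Durfee 2010).

Our contribution is to remove both ingredients. For hardness, we set all transition probabilities to zero and all costs to one, and recognize SET COVER in what remains. For membership, we guess only which actions have positive probability in each state. One extrapolation step shows that this information suffices. The only outside results needed are the NP-completeness of SET COVER (Karp 1972) and the polynomial-time solvability of rational linear equations (Edmonds 1967).

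The underlying ideas have precedents. Giving each action its own resource is Dolgov and Durfee's device. SET COVER has been used, through a layered construction, for sensor and actuator selection in factored MDPs (Bhargav, Ghasemi, & Sundaram 2024). Strategies that send each element to a set containing it appear in a hardness proof for entropy objectives (Krishna *et al.* 2026). Occupancy measures are classical (Kallenberg 1983; Altman 1999), and the faces of the set they form are studied by Dufour and Prieto-Rumeau (2025). Our extrapolation is the usual proof that a linear function maximized in the relative interior of a convex set is constant on that set (Rockafellar 1970).

After an example, we fix the model and state the problem. We then establish one property of optimal policies and prove the theorem.

### Motivating Example

A rover will land at a random site, perform one experiment, and shut down. Each available instrument works at some of the sites, and the rover can carry $B$ instruments. It can be sure of success exactly when at most $B$ instruments cover all the sites. This is the entire reduction.

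## The Model

### Markov Decision Processes

Each agent $m$ has a finite set of states $\mathcal S^m$, and all agents have the same finite set of actions $\mathcal A$. We treat the sets $\mathcal S^m$ as disjoint and write $\mathcal S$ for their union, so that a state identifies its agent.

An agent starts in its state $i$ with probability $\alpha_i$. On executing action $a$ in state $i$, it earns $r_{ia}$ and moves to its state $j$ with probability $p_{iaj}$. With the remaining probability $1-\sum_j p_{iaj}$, it leaves the system.

A joint policy $\pi$ gives the probability $\pi_{ia}$ of executing $a$ in $i$. Its *support* is the set of pairs $(i,a)$ with $\pi_{ia}>0$. Its value $V(\pi)$ is the expected total reward of all agents.

### Transient Policies

A policy is *transient* if every agent leaves the system with probability one. Let $U$ be the set of states reached with positive probability. Transience requires a positive-probability path out of the system from every state of $U$. Conversely, if such paths exist, then an agent anywhere in $U$ leaves within $|U|$ steps with probability bounded away from zero. The policy is then transient, and the powers of $\widetilde{\mathbf P}=[\sum_a\pi_{ia}p_{iaj}]_{i,j\in U}$ decay geometrically. Thus $U$ and transience depend only on the support, and both can be determined by graph search.

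The *occupancy measure* $\mathbf x$ of a transient policy $\pi$ records the expected number of times $x_{ia}$ that $a$ is executed in $i$. We have $V(\pi)=\sum_{i,a}r_{ia}x_{ia}$, and $x_{ia}>0$ exactly when $i\in U$ and $\pi_{ia}>0$. Counting visits to $j$ gives

$$\sum_a x_{ja}=\alpha_j+\sum_{i,a}x_{ia}p_{iaj},\tag{1}$$

and the visits are divided among the actions according to

$$x_{ja}=\pi_{ja}\sum_b x_{jb}.\tag{2}$$

These equations determine $\mathbf x$ among vectors that vanish outside $U$. Indeed, substituting (eq. 2) into (eq. 1) gives a linear system for the totals $\sum_b x_{jb}$ with the invertible matrix $\mathbf I-\widetilde{\mathbf P}$.

## Problem Description

### Problem Formulation

The input specifies which resources each action of each agent requires. There are $\hat c_k$ units of resource $k$. One unit has a cost $q_{kl}\ge0$ of type $l$, and agent $m$ can bear a total cost $\hat q^m_l$ of that type. All input numbers are rational.

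Given a policy, let $\Delta^m_k=1$ if, in some state, agent $m$ gives positive probability to an action that requires resource $k$. Otherwise let $\Delta^m_k=0$. The policy is *feasible* if

$$\sum_m\Delta^m_k\le\hat c_k\quad\text{for all }k,\qquad \sum_k q_{kl}\Delta^m_k\le\hat q^m_l\quad\text{for all }m,l.\tag{3}$$

These are the constraints of Dolgov and Durfee (2004, eq. 5). Feasibility also depends only on the support. A policy is *optimal* if it maximizes $V$ among feasible policies.

### Assumptions

Dolgov and Durfee work under the standing assumption that optimal policies are transient. We use it in the following form: *if there is a feasible policy, then there is a transient optimal policy.* Other policies are allowed to run forever.

The assumption holds automatically when every policy is transient from every starting state. In that case $V$ is continuous, and the feasible policies form a compact set, because passing to a limit cannot introduce a new resource requirement.

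## Problem Properties

### Policy Structure

We have seen that the support of a policy decides whether it is feasible and whether it is transient. It also decides whether a transient policy is optimal.

**Proposition 1** *If $\pi$ is optimal and transient, then so is every policy $\sigma$ with the same support.*

**Proof:** The policy $\sigma$ is feasible and transient, and it reaches the same set $U$ as $\pi$. The occupancy measures $\mathbf x$ of $\pi$ and $\mathbf y$ of $\sigma$ are therefore positive on the same pairs and zero elsewhere. For small $\varepsilon>0$, the same is true of

$$\mathbf z=\mathbf x+\varepsilon(\mathbf x-\mathbf y).$$

Put $\tau_{ia}=z_{ia}/\sum_b z_{ib}$ for $i\in U$, and let $\tau$ agree with $\pi$ elsewhere. Then $\tau$ has the support of $\pi$, so it too is feasible and transient and reaches $U$.

The vector $\mathbf z$ satisfies (eq. 1) because $\mathbf x$ and $\mathbf y$ do, and it satisfies (eq. 2) for $\tau$ by construction. Hence it is the occupancy measure of $\tau$. By optimality of $\pi$,

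$$V(\pi)\ \ge\ V(\tau)\ =\ V(\pi)+\varepsilon\bigl(V(\pi)-V(\sigma)\bigr),$$

so $V(\sigma)\ge V(\pi)$. ■

### Complexity

The decision problem M-OPER-CMDP is the following:

> *Given the agents' MDPs, the resource data, and a rational number $W$, is there a feasible policy $\pi$ with $V(\pi)\ge W$?*

**Theorem 1** M-OPER-CMDP *is NP-complete. It remains so for one agent, one cost type, unit costs, rewards in $\{0,1\}$, and no transitions.*

**Proof:** For membership in NP, guess a nonempty set of actions for each state, and let $\sigma$ choose uniformly from these sets. Check that $\sigma$ is feasible and transient, compute $V(\sigma)$ by solving (eq. 1) and (eq. 2) on $U$, and accept if $V(\sigma)\ge W$. This takes polynomial time, and it accepts only yes-instances. On a yes-instance, the support of a transient optimal policy is accepted, by Proposition 1.

For hardness, recall that SET COVER gives a nonempty finite set $\mathcal S$, a family $\mathcal A$ of its subsets, and a positive integer $B\le|\mathcal A|$. It asks whether at most $B$ members of $\mathcal A$ cover $\mathcal S$.

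Take one agent with states $\mathcal S$, actions $\mathcal A$, a uniform initial distribution, and all $p_{iaj}=0$, so that every policy is transient. Each action requires its own resource, of supply one and cost one, and the agent's capacity is $B$. Let $r_{ia}=1$ if $i\in a$ and $r_{ia}=0$ otherwise, and set $W=1$.

A policy is feasible exactly when it uses at most $B$ sets. Its value reaches 1 exactly when, in every state $i$, it chooses only sets that contain $i$. So the sets used by a feasible policy of value 1 form a cover of size at most $B$. Conversely, such a cover gives such a policy: in state $i$, choose a member of the cover that contains $i$. ■

The only numbers in the reduction are $0$, $1$, $B$, and $1/|\mathcal S|$. The problem is therefore NP-complete in the strong sense, which the reduction from KNAPSACK does not show.

### Variants

The proof of Theorem 1 is complete. The following remarks recover the additional claims that accompany the original theorem.

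*Deterministic dynamics.* The KNAPSACK instances have a fixed initial state and deterministic transitions. To obtain these features here, let the agent visit the elements of $\mathcal S$ in a fixed order, and set $W=|\mathcal S|$.

*Discounted and finite-horizon rewards.* Our reduction pays all its reward at the first step, so it applies to both criteria. If transition probabilities must sum to one, add an absorbing state with zero reward. For membership, a discount factor $\gamma<1$ is handled by replacing $p_{iaj}$ with $\gamma p_{iaj}$. A finite horizon, given in unary and with time-dependent policies, is handled by including time in the state. In both cases every policy becomes transient.

*Pure policies.* The proof of Proposition 1 also works for any transient $\sigma$ whose support is contained in that of $\pi$, since such a $\sigma$ is feasible and $\mathbf y$ vanishes wherever $\mathbf x$ does. In each state of $U$, choose the first action on a shortest path out of the system within the support of $\pi$. In other states, choose any action in the support. This pure policy is transient, and hence optimal.

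*History-dependent policies.* Consider a feasible history-dependent policy with finite expected duration, charged for every action it executes with positive probability. Its occupancy measure $\mathbf x$ still satisfies (eq. 1). Following the standard construction (Altman 1999), put $\pi_{ia}=x_{ia}/\sum_b x_{ib}$ on the visited states. In each other state, choose an action that the same agent already uses. Then $\pi$ is feasible, and by (eq. 1) it reaches no new state. Every finite trajectory possible under the original policy is possible under $\pi$, so $\pi$ reaches the same states and is transient. By (eq. 1) and (eq. 2), its occupancy measure is $\mathbf x$, and it has the same value.

## Conclusions

The hardness of M-OPER-CMDP is already present when a single agent acts once, because choosing its equipment is a covering problem. The dynamics matter only for membership in NP. There, the support of an optimal policy serves as a certificate, so the optimality of pure policies need not be assumed or proved first.
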